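\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Shallow Denoising of ResNet Pushforwards\\ Requires Exponential Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution with a small neural generator need not have simple denoising drifts. Dogariu and Bruna quantified this for pushforwards of the Gaussian by ReLU ResNets of depth $O(d)$ and width $O(1)$: two-layer networks may need width $d^{\Omega(\epsilon^{-4/5})}$ to reach score-matching loss $\epsilon^2$. At fixed accuracy this bound is polynomial, and it comes from noise levels which vanish with $\epsilon$.

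We prove an exponential bound for the same class of teachers. For every $\eta>0$ we construct a target for which the zero drift has loss $\Theta(d)$, and for which removing even a fraction $\eta$ of this loss requires two-layer networks of width and Barron norm $e^{\Omega(d)}$. The bound allows arbitrary weights and ridge profiles, and it holds throughout any prescribed bounded range of noise levels. For the same target, all but a fraction $\eta$ of the loss is removed by three-layer networks of polynomial size, and also by sums of $e^{O(d)}$ ridge functions. The order of the exponent is therefore sharp.
\end{abstract}

\tableofcontents

\section{Introduction}

A denoising generative model reaches a target $\pi$ on $\R^d$ by reversing the Ornstein--Uhlenbeck (OU) flow $(\rho_\tau)_{\tau\ge0}$, which runs from $\pi$ to the standard Gaussian $\gamma_d$. The reversal is driven by the drifts $b_\tau=\nabla\log(\rho_\tau/\gamma_d)$. In practice these are replaced by networks $\hat b_\tau$ fitted under the score-matching loss
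\begin{equation}\label{eq:loss}
\cL(\hat b):=\int_0^\infty\|b_\tau-\hat b_\tau\|_{L^2(\rho_\tau)}^2\,d\tau .
\end{equation}
The loss has a natural scale. The zero drift, which ignores the data and generates $\gamma_d$, has $\cL(0)=\KL(\pi\|\gamma_d)$.

Dogariu and Bruna \cite{DB} asked whether this path is an economical one for shallow networks. They introduced the Barron transport metric $D_{\B_\phi}(\gamma_d,\pi)$, the least total Barron norm of any flow from $\gamma_d$ to $\pi$, and compared it with the cost of denoising. Their main theorem concerns pushforwards of $\gamma_d$ by ResNets of depth $\Theta(d)$ and width $O(1)$ with $D_{\B_\phi}(\gamma_d,\pi)\lesssim d$, and it has two parts. Representing the drifts \emph{exactly} can cost $2^d$, because of their behavior at exponentially small times. Approximating them to loss $\epsilon^2$ can require width $d^{\Omega(\epsilon^{-4/5})}$, where $\epsilon$ is small and fixed and $d\ge d_0(\epsilon)$.

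These results leave open whether polynomial width suffices at each fixed accuracy, or at each fixed noise level. We show that it does not, even when the loss is allowed to be proportional to $d$.

\subsection{Main results}

\begin{theorem}[Exponential denoising suboptimality, informal]\label{thm:informal}
Fix $\eta\in(0,1/2)$. For every large $d$ there is a ReLU ResNet $T$ of depth $\Theta(d)$ and width $3$, with bounded weights, which moves each coordinate by at most $1$. Its pushforward $\pi=T_\#\gamma_d$ has $D_{\B_{\ReLU}}(\gamma_d,\pi)\lesssim d$ and $\cL(0)\asymp_\eta d$, and the following hold (see Corollary~\ref{cor:integrated}):
\begin{itemize}
\item \textbf{(Lower bound).} If two-layer drifts achieve $\cL(\hat b)\le(1-\eta)\cL(0)$, then their largest width is $e^{\Omega_\eta(d)}$. Any drifts with this loss have $\int_0^\infty\|\hat b_\tau\|_{\B_\phi}d\tau\ge e^{\Omega_\eta(d)}$.
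\item \textbf{(Depth separation).} Three-layer ReLU drifts of width $O(d^3)$ achieve $\cL(\hat b)\le\eta\,\cL(0)$.
\item \textbf{(Sharpness).} Sums of $e^{O_\eta(d)}$ ridge functions achieve $\cL(\hat b)\le\eta\,\cL(0)$.
\end{itemize}
\end{theorem}

In words, a shallow network of subexponential size is hardly better than no network at all, while a second hidden layer solves the problem.

This strengthens the approximation bound of \cite[Theorem 1]{DB} in each of its parameters. The width grows from $d^{\Omega(\epsilon^{-4/5})}$ to $e^{\Omega(d)}$. The tolerated loss grows from a small constant to nearly all of $\cL(0)\asymp d$. The range of hard noise levels grows from $\tau\lesssim\epsilon^{4/5}$ to any bounded interval (Theorem~\ref{thm:main}). In fact a superpolynomial bound can be placed almost at the mixing time $\frac12\log d$ (Remark~\ref{rem:late}).

\subsection{Related work}

\paragraph{Hardness of scores.}
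The closest work is \cite{DB}. We take from it the setting, the use of triangular shears, the compress--translate--expand device, and the passage from width to Barron norm by sampling neurons. Its lower bound reduces to approximating $P_\tau\Psi$ in $L^2(\gamma_{d-1})$ for a bounded scalar function $\Psi$. Since $P_\tau\Psi$ is within $\epsilon$ of a polynomial of degree $O(\tau^{-1}\log(1/\epsilon))$, that reduction gives only polynomial bounds at fixed $\tau$ and $\epsilon$, whichever $\Psi$ is used. Song \cite{Song} and Montanari and Vu \cite{MV} prove that scores can be hard to learn or to compute, under complexity assumptions. Gupta et al.\ \cite{GJPPX} encode Boolean data in Gaussian mixtures to prove conditional hardness of posterior sampling. Our bounds concern a restricted architecture and are unconditional.

\paragraph{Depth separation in regression.}
Exponential gaps between two and three layers go back to Eldan and Shamir \cite{ES} and Daniely \cite{Dan}. Safran, Reichman and Valiant \cite{SRV} obtain one for Lipschitz targets at constant accuracy, under a bound on the weights. They attach a packing to the inputs of the inner product function, which is close in spirit to our use of a code. Bortolotto, Ganacim and Oliveira \cite{BGO} treat Gaussian inputs and profiles of bounded norm. Zhu and Ren \cite{ZR} allow unrestricted weights under product laws, and arbitrary ridge profiles on large cubes. In these works the input law and the target function are chosen separately. In our problem the input law is smoothed by noise as large as the signal, and the target is forced to be its logarithmic gradient.

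\paragraph{Sources of the techniques.}
Lower bounds for two-layer models through two-party discrepancy originate in circuit complexity \cite{HMPST}; see \cite{MCPZ} for neural networks. The rank-one Hermite coefficients of ridge functions are used in \cite{Bruna,DB}. Lemma~\ref{lem:rank} combines these two ideas. Our teacher uses uncomputation \cite{Ben}, bit extraction and folding \cite{BMM,Tel}, and tabulation hashing with its usual unique-character argument \cite{CW,PT}.

\subsection{Statement of AI usage}
This paper was written by an AI system. Its proofs have not been refereed or formally verified.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$. Implied constants are universal unless a subscript indicates otherwise.

\subsection{Networks and the Barron transport metric}

\begin{definition}[Ridge width]
A function on $\R^d$ has \emph{ridge width} at most $m$ if it equals $\sum_{j\le m}f_j(\ip{\theta_j}{\cdot})$ with unit vectors $\theta_j$ and Borel profiles $f_j\in L^2(\gamma_1)$. A vector field has ridge width at most $m$ if each of its coordinates does.
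\end{definition}

This covers all two-layer networks with $m$ neurons and activations of at most exponential growth, with no bound on the weights. A three-layer network has two hidden layers. A ReLU ResNet of width $3$ with \emph{bounded weights} is a composition of blocks
\[
x\mapsto x+\sum_{j\le3}c_j(\ip{\theta_j}{x}+t_j)_+,\qquad |c_j|,|t_j|\le1,\quad|\theta_j|\le2,
\]
and its depth is the number of blocks.

An activation $\phi$ is \emph{admissible} if it is continuous and either bounded or positively homogeneous of some degree $s>0$. Following \cite{DB}, $\|v\|_{\B_\phi}$ is the infimum of $\int\varpi\,d|\nu|$ over vector measures $\nu$ with $v=\int\phi(\ip{\theta}{\cdot}+t)\,d\nu(\theta,t)$. Here $\varpi=1+|\theta|+|t|$ in the bounded case and $\varpi=(|\theta|+|t|)^s$ in the homogeneous case. The distance $D_{\B_\phi}(\gamma_d,\pi)$ is the infimum of $\int_0^1\|v_t\|_{\B_\phi}dt$ over velocity fields which carry $\gamma_d$ to $\pi$ under the continuity equation.

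\subsection{Reverse OU drifts of triangular shears}

Put $\sigma=\sqrt{1-e^{-2\tau}}$, and let $P_\tau f(x)=\E f(e^{-\tau}x+\sigma G)$ with $G$ standard Gaussian. Set $\rho_\tau=P_\tau^*\pi$, $s_\tau=\nabla\log\rho_\tau$ and $b_\tau=s_\tau+\mathrm{Id}$. The equality $\cL(0)=\KL(\pi\|\gamma_d)$ is de Bruijn's identity \cite[Chapter 5]{BGL}. In the transport time $t=e^{-\tau}$ of \cite{DB} the velocity is $b_\tau/t$. This change of variables preserves the integrated Barron norm and inserts a factor $e^\tau\ge1$ in \eqref{eq:loss}, so our lower bounds apply there as well.

Write points as $(z,u)\in\R^D\times\R^N$ with $D+N=d$. A \emph{triangular shear} is a map $T(z,u)=(z,u+\Psi(z))$. We take $\Psi$ bounded and Lipschitz. Then $\pi=T_\#\gamma_d$ satisfies
\begin{equation}\label{eq:density}
\frac{d\pi}{d\gamma_d}=e^{\ip{u}{\Psi(z)}-|\Psi(z)|^2/2},\qquad
\KL(\pi\|\gamma_d)=\KL(\gamma_d\|\pi)=\tfrac12\|\Psi\|_{L^2(\gamma_D)}^2 .
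\end{equation}
With $Z,G,G'$ independent standard Gaussians, $\rho_\tau$ is the law of
\[
Y=(Y^z,Y^u)=\big(e^{-\tau}Z+\sigma G,\ e^{-\tau}\Psi(Z)+G'\big).
\]
Differentiating its density gives the two components of the drift:
\begin{equation}\label{eq:tweedie}
b^u_\tau(Y)=e^{-\tau}\E[\Psi(Z)\mid Y]\quad(\tau\ge0),\qquad
b^z_\tau(Y)=\frac{e^{-\tau}}{\sigma}\E[\sigma Z-e^{-\tau}G\mid Y]\quad(\tau>0).
\end{equation}

\section{Approximation Theory at Fixed Noise Levels}

\subsection{Intuition: shears which write a codeword}

Noise erases the fine structure of a function of $z$, but it does not erase a message protected by an error-correcting code. We therefore let $\Psi$ read $J$ binary messages $a_1,\dots,a_J$ from the digits of $z$ and write a codeword into $u$. A small part of the codeword stores the messages in a form which is easy to decode. The rest consists of a hash $h(a_p,a_{p'})$ for each pair of messages. By \eqref{eq:tweedie}, the drift must reproduce these hashes.

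Fix a pair and condition on all the other messages. Outside the block $h(a_p,a_{p'})$, the signal is a function of $a_p$ plus a function of $a_{p'}$. After averaging over the noise, a short sum of ridge functions of such an input is close to a low-rank matrix indexed by $(a_p,a_{p'})$. A hash bit is nearly orthogonal to every such matrix, and the block itself is too short to change this. It follows that a shallow network estimates each hash bit essentially no better than it could from that single noisy coordinate. When $J$ is large, almost all coordinates of the codeword are hash bits.

\subsection{ResNet pushforwards: an exponential approximation lower bound}

\begin{theorem}[Shallow lower bound and three-layer upper bound]\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $d\ge2$, $\lambda,\eta\in(0,1]$ and $0\le\tau_0\le\tau_1$, and assume that
\[
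\kappa:=\eta^2\lambda^2e^{2\tau_0-4\tau_1}d\ \ge\ C\log d .
\]
Then there is a triangular shear $T$ of $\R^d$, with $N\ge cd$, for which the following hold. We write $\pi=T_\#\gamma_d$ and $\mu=\lambda e^{-\tau}$.
\begin{enumerate}
\item[(i)] $T$ is a ReLU ResNet of depth $\Theta(d)$ and width $3$ with bounded weights. It moves each coordinate by at most $\lambda$, and $T,T^{-1}$ are $d^C$-Lipschitz. Moreover $D_{\B_{\ReLU}}(\gamma_d,\pi)\le Cd$ and $N\lambda^2/4\le\KL(\pi\|\gamma_d)\le N\lambda^2/2$.
\item[(ii)] For every $\tau\in[\tau_0,\tau_1]$ and every field $\hat b$ of ridge width at most $e^{c\kappa}$,
\begin{equation}\label{eq:main}
\|b_\tau-\hat b\|^2_{L^2(\rho_\tau)}\ \ge\ (1-\eta)\,e^{-\mu^2}N\mu^2 .
\end{equation}
If $\phi$ is admissible and $\kappa\ge C_\phi\log d$, then \eqref{eq:main} also holds whenever $\|\hat b\|_{\B_\phi}\le e^{c\kappa}$. Both statements remain true with $s_\tau$ in place of $b_\tau$.
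\item[(iii)] For every $\tau\in[1/d,\tau_1]$ we have $\|b_\tau\|^2_{L^2(\rho_\tau)}\le N\mu^2+C/d$, and some three-layer ReLU network $\hat b$ of width at most $Cd^3$ has $\|b_\tau-\hat b\|^2_{L^2(\rho_\tau)}\le C/d$.
\end{enumerate}
\end{theorem}
\begin{proof}
The code is constructed in Section~\ref{app:code}. Parts (i), (iii) and (ii) are proved in Sections~\ref{app:teacher}, \ref{app:three} and \ref{app:lower}, respectively.
\end{proof}

For fixed $\lambda,\eta,\tau_1$ and $\tau_0=0$ we have $\kappa\asymp d$. The error in \eqref{eq:main} is then of order $d$ at every time in $[0,\tau_1]$, so early stopping inside this interval does not avoid it.

\begin{remark}[Late times]\label{rem:late}
Take $\lambda=1$, $\eta=1/2$ and $\tau_1=\tau_0+1$. The resulting teacher, which depends on $\tau_0$, forces width $\exp(\Omega(de^{-2\tau_0}))$ for a constant relative error. This is superpolynomial when $\tau_0\le\frac12\log(d/\log d)-\omega(1)$. There is little left to denoise after that time, since $\KL(\rho_\tau\|\gamma_d)\le de^{-2\tau}/2$.
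\end{remark}

\subsection{A matching upper bound and the integrated loss}

At a fixed loss per coordinate and a fixed stopping time, no shear with bounded coordinates requires more than exponential width.

\begin{proposition}[Shallow approximation upper bound]\label{prop:upper}
Let $\pi$ be the pushforward of $\gamma_d$ by a triangular shear with $|\Psi|^2\le d$, and let $\delta,\tau_*\in(0,1]$. There are fields $\hat b_\tau$ of ridge width at most $(30/(\delta\tau_*))^{2d}$ with
$\int_{\tau_*}^\infty\|b_\tau-\hat b_\tau\|^2_{L^2(\rho_\tau)}d\tau\le\delta d$.
\end{proposition}
\begin{proof}
See Section~\ref{app:upper}.
\end{proof}

We can now give the precise form of Theorem~\ref{thm:informal}.

\begin{corollary}[Integrated bounds]\label{cor:integrated}
Fix $\eta\in(0,1/2)$. There are $c_\eta,C_\eta>0$ such that, for $d\ge d_0(\eta)$, some teacher as in Theorem~\ref{thm:main}(i) has $\cL(0)\ge c_\eta d$ and the following properties.
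\begin{enumerate}
\item[(a)] If $\cL(\hat b)\le(1-\eta)\cL(0)$, then $\hat b_\tau$ has ridge width greater than $e^{c_\eta d}$ on a set of times of measure at least $\eta/4$. On the same set $\|\hat b_\tau\|_{\B_\phi}>e^{c_\eta d}$, for every admissible $\phi$ and $d\ge d_0(\eta,\phi)$.
\item[(b)] Three-layer ReLU networks of width $O(d^3)$ achieve $\cL(\hat b)\le\eta\,\cL(0)$.
\item[(c)] Fields of ridge width at most $e^{C_\eta d}$ achieve $\cL(\hat b)\le\eta\,\cL(0)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\eta/8$ in place of $\eta$, with $\lambda^2=e^{-2\tau_1}=\eta/8$, and with $\tau_0=0$. Then $\kappa\asymp_\eta d$ and $\cL(0)\asymp_\eta d$. Put $H=N\lambda^2/2\ge\cL(0)$, so that $N\mu^2\le2H$ and $\int_0^{\tau_1}N\mu^2d\tau=(1-\eta/8)H$. For measurable $E\subset[0,\tau_1]$, the integral of the right side of \eqref{eq:main} over $[0,\tau_1]\setminus E$ is therefore at least
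\begin{equation}\label{eq:mass}
(1-3\eta/8-2|E|)\,H .
\end{equation}
For (a), let $E$ be the set of times at which \eqref{eq:main} fails. Comparing \eqref{eq:mass} with $\cL(\hat b)\le(1-\eta)H$ gives $|E|\ge\eta/4$.

Next apply \eqref{eq:main} to the zero field, and take $E=[0,\tau_*]$ with $\tau_*\le\eta/8$. By \eqref{eq:mass}, the times outside $[\tau_*,\tau_1]$ contribute at most $(3\eta/8+2\tau_*)\cL(0)$ to $\cL(0)$. Use the zero drift at those times. On $[\tau_*,\tau_1]$, use Theorem~\ref{thm:main}(iii) with $\tau_*=1/d$ to get (b). Use Proposition~\ref{prop:upper} with $\tau_*=\eta/8$ and $\delta d=\eta\,\cL(0)/4$ to get (c).
\end{proof}

\section{Outlook}

Our bounds concern the score-matching loss. They do not say that shallow drifts cannot sample $\pi$, since the teacher itself is a flow with shallow drifts. They are also asymptotic, and the constants below are far from optimized. Two questions remain open.

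\begin{question}[Regular teachers]
Our teacher has a polynomial Lipschitz constant, which it uses to turn Gaussian coordinates into bits. What is the worst-case shallow width at fixed noise if $T$ and $T^{-1}$ are $O(1)$-Lipschitz?
\end{question}

\begin{question}[Deeper drifts]
Is there a teacher of depth $O(d)$ and width $O(1)$ for which one can prove, unconditionally, that three-layer drifts need superpolynomial size at fixed noise?
\end{question}

\appendix
\section{Proofs}

\subsection{Construction of the code}\label{app:code}

\paragraph{Parameters.}
Put $k=\lceil\log_2d\rceil$, $q=2^k$, $\eps=q^{-10}$, $Q=q^{11}$ and $\mu_i=\lambda e^{-\tau_i}$ for $i=0,1$. Let $c_0\le2^{-17}$ be a universal constant, fixed in Section~\ref{app:teacher}, and set
\[
J=1+\Big\lceil\frac{2^{32}\mu_0^2}{\eta\mu_1^2}\Big\rceil,\qquad
r=k\Big\lfloor\frac{c_0d}{kJ^2}\Big\rfloor,\qquad
n=k\Big\lceil\frac{2^{16}\mu_0^2r}{k}\Big\rceil,\qquad
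\ell=k\Big\lceil\frac{2^{12}}{\mu_1^2}\Big\rceil .
\]
Finally let $N_0=Jn\ell/k$, $N_1=\binom J2r$ and $N=N_0+N_1$. Note that $\mu_0^2d/J^2\asymp\kappa\ge C\log d$. If $C$ is large, then $d$ is large, $r\ge c_0d/(2J^2)$ and $\mu_0^2r\ge k$. Hence
\begin{equation}\label{eq:params}
2^{16}\mu_0^2r\le n\le2^{17}\mu_0^2r,\quad n\asymp\kappa,\quad J^2n\le d,\quad N_0\le\tfrac\eta2N_1,\quad \tfrac{c_0}{8}d\le N\le c_0d .
\end{equation}

\paragraph{Digits.}
For $j\ge1$ let $\omega_j(t)=\dist(t,2^{j+1}\Z)-2^{j-1}$. These triangle waves satisfy
\begin{equation}\label{eq:fold}
|\omega_j(t)|\ge\dist(t,\Z),\qquad \omega_j=2^{j-1}-|\omega_{j+1}|,\qquad \omega_j(t)=|t|-2^{j-1}\ \text{ if }|t|\le2^j .
\end{equation}
For $t\notin\Z$ define the Gray code $\Gamma(t)=(\sign\omega_j(t))_{j\le k}\in\{\pm1\}^k$. On each interval $[2^ji,2^j(i+1)]$ the function $\omega_j$ is affine and changes sign at the midpoint. The signs of $\omega_k,\dots,\omega_1$ thus locate a point of $[0,q]$ by bisection, down to a unit interval. Since $\Gamma$ is even and $2q$-periodic, it takes each value on exactly two of the $2q$ intervals $(i,i+1)$ in a period.

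\paragraph{Hashes.}
Let $n',r'$ be multiples of $k$ with $n'\le q$. A \emph{table} is a family of integers $\xi_{l,j}(\alpha,\alpha')\in\{0,\dots,2q-1\}$, indexed by $l\le r'/k$, $j\le n'$ and $\alpha,\alpha'\in\{\pm1\}$. It defines the \emph{$(n',r')$-hash}
\begin{equation}\label{eq:hash}
h(a,a')=\Big(\Gamma\Big(\tfrac12+\sum_{j\le n'}\xi_{l,j}(a_j,a'_j)\Big)\Big)_{l\le r'/k}\in\{\pm1\}^{r'},\qquad a,a'\in\{\pm1\}^{n'} .
\end{equation}
A uniformly random table has the following property.
\begin{itemize}
\item[(U)] Consider a list of inputs. Suppose that for some $j$, the pair $(a_j,a'_j)$ of the first input occurs at position $j$ in no other input. Then the hash of the first input is uniform and independent of the hashes of the others.
\end{itemize}
Indeed, the entries $\xi_{l,j}(a_j,a'_j)$, $l\le r'/k$, are used only by the first input. They make its sums independent and uniform modulo $2q$.

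For a bounded function $M$ of two independent random variables $X,X'$, define
\[
\|M\|_\square=\sup\big\{|\E[x(X)\,x'(X')\,M(X,X')]|:\ \|x(X)\|_{4/3}\le1,\ \|x'(X')\|_{4/3}\le1\big\}.
\]
Given an $(n,r)$-hash $h$, an index $i\le r$, a number $\beta>0$ and a point $u\in\R^r$, set
\[
M^{\beta,i}_u(a,a')=h_i(a,a')\prod_{j\ne i}e^{\beta h_j(a,a')u_j-\beta^2/2},
\]
where $a,a'$ are independent and uniform. We will repeatedly use the formula
\begin{equation}\label{eq:moment}
\int\big(e^{\pm\beta t-\beta^2/2}\big)^s\,d\gamma_1(t)=e^{s(s-1)\beta^2/2}\qquad(s\in\R).
\end{equation}

\begin{lemma}[Choice of tables]\label{lem:tables}
\leavevmode
\begin{enumerate}
\item[(a)] There is a $(k,\ell)$-hash $h'$ such that $g(\alpha):=h'(\alpha,\alpha)$ satisfies $\ip{g(\alpha)}{g(\alpha')}\le\ell/2$ for all $\alpha\ne\alpha'$ in $\{\pm1\}^k$.
\item[(b)] There is an $(n,r)$-hash $h$ such that, for all $i\le r$ and $0<\beta\le\beta_0:=\sqrt2\mu_0$,
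\[
\int\|M_u^{\beta,i}\|_\square^{16}\,d\gamma_r(u)\le r\,e^{-n/64+120\beta_0^2r}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (U) and Hoeffding's inequality, a given pair fails with probability at most $e^{-\ell/8}$. There are fewer than $q^2$ pairs, and $q^2e^{-\ell/8}<1$.

(b) Let $a^1,\dots,a^4,a'^1,\dots,a'^4$ be independent and uniform. For $x,x'$ of $L^{4/3}$ norm at most one, two applications of H\"older's inequality give
\[
|\E[xx'M]|^4\le\E_a\big(\E_{a'}x'(a')M(a,a')\big)^4
=\E\Big[\prod_{t\le4}x'(a'^t)\;\E_a\prod_{t\le4}M(a,a'^t)\Big]
\le\Big(\E\prod_{s,t\le4}M(a^s,a'^t)\Big)^{1/4}.
\]
Thus $\|M\|_\square^{16}\le\E\prod_{s,t}M(a^s,a'^t)$. Take $M=M_u^{\beta_0,i}$ and a random table.

Suppose that at some position $j$ we have $a^1_j\ne a^2_j=a^3_j=a^4_j$, and the same for the primed strings. By (U), $h(a^1,a'^1)$ is then uniform and independent of the other fifteen hashes. The factor $h_i(a^1,a'^1)$ makes the product average to zero over the table. Such a position fails to exist with probability $(63/64)^n\le e^{-n/64}$. In that case H\"older's inequality and \eqref{eq:moment} bound the $\gamma_r$-integral of the product by $e^{120\beta_0^2r}$. Summing over $i$, we find one table for which the claim holds at $\beta_0$ for every $i$.

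If $\beta=e^{-t}\beta_0$, then $M^{\beta,i}=P_tM^{\beta_0,i}$, where $P_t$ acts on $u$. The claim for $\beta$ follows from the convexity of $\|\cdot\|_\square^{16}$ and the invariance of $\gamma_r$.
\end{proof}

\paragraph{The codeword.}
Fix $g,h$ as in Lemma~\ref{lem:tables} and let $D=d-N$. Designate $Jn/k$ coordinates of $z\in\R^D$ as \emph{seeds} $z_{p,s}$, with $p\le J$ and $s\le n/k$. Each seed gives a \emph{symbol} $a_{p,s}=\Gamma(Qz_{p,s})$. The symbols with first index $p$ form the \emph{message} $a_p\in\{\pm1\}^n$. Define, almost everywhere,
\[
w(z)=\Big(\big(g(a_{p,s})\big)_{p,s},\ \big(h(a_p,a_{p'})\big)_{p<p'}\Big)\in\{\pm1\}^{N_0}\times\{\pm1\}^{N_1}.
\]
This function has period $2q/Q=2\eps$ in each coordinate. Call $t\in\R$ \emph{regular} if $|t|\le q$ and $\dist(Qt,\Z)\ge\eps$, and call $z$ regular if all of its coordinates are. Let $E_\alpha$ be the set of regular $t$ with $\Gamma(Qt)=\alpha$.

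\begin{lemma}[Equidistribution]\label{lem:equi}
A centered Gaussian with variance in $[\frac12,1]$ gives mass at least $(1-7\eps)/q$ to each $E_\alpha$. In particular, $Z\sim\gamma_D$ is regular with probability at least $1-7d\eps$.
\end{lemma}
\begin{proof}
For continuous $F\in W^{1,1}(\R)$ and $\delta>0$ we have the Riemann sum bound
\begin{equation}\label{eq:riemann}
\Big|\delta\sum_{j\in\Z}F(t+j\delta)-\int F\Big|\le\delta\|F'\|_{L^1}.
\end{equation}
Without the condition $|t|\le q$, the set $E_\alpha$ is $2\eps$-periodic and fills a fraction $(1-2\eps)/q$ of each period. The Gaussian density $F$ has $\|F'\|_{L^1}\le2$. So the mass of $E_\alpha$ is at least $(1-2\eps)(1-4\eps)/q-2e^{-q^2/2}$, which suffices for large $d$.
\end{proof}

\subsection{The teacher ResNet}\label{app:teacher}

We first compute $w$, up to small positive factors, by a circuit which never amplifies errors. A \emph{contractive circuit} with input $x$ is a sequence of gates
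\[
y_j=\psi_j\big(\ip{\theta_j}{(x,y_1,\dots,y_{j-1})}+t_j\big),\qquad \|\theta_j\|_1\le1,\quad|t_j|\le1,\quad\psi_j(t)\in\{t,|t|,t_+\}.
\]

\begin{lemma}[A circuit of linear size]\label{lem:circuit}
There is a contractive circuit on the seeds with $S=O(N)$ gates, among them gates $j(1),\dots,j(N)$, such that $y_{j(i)}w_i(z)\ge\delta_2:=\eps/(16q^3Q)$ for all regular $z$ and all $i$. The implied constant does not depend on $c_0$.
\end{lemma}
\begin{proof}
Suppose a gate holds $\delta t$, where $|t|\le2^I\le1/\delta$. By \eqref{eq:fold}, $2I$ further gates compute $\delta\omega_I(t),\dots,\delta\omega_1(t)$. We call this \emph{folding}.

For each seed, fold $t=Qz_{p,s}$ with $2^I=qQ=1/\delta$. Each result $y$ has $|y|\ge\delta_1:=\eps/(qQ)$, so three more gates give $\frac12|y+\delta_1|-\frac12|y-\delta_1|=\delta_1\sign y$. This produces all message bits, multiplied by $\delta_1$, with $O(k)$ gates per seed.

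Now consider an $(n',r')$-hash of strings $a,a'$ whose bits are available in this form. Use $4n'$ gates to compute
\[
\big(\tfrac12\alpha\,\delta_1a_j+\tfrac12\alpha'\delta_1a'_j\big)_+=\delta_1\mathbf 1\{a_j=\alpha,\ a'_j=\alpha'\}.
\]
Let $t\le2q^2$ be one of the arguments of $\Gamma$ in \eqref{eq:hash}, and let $\delta=\delta_1/(8q^2)$. A single gate computes $\delta t$, because its weights $\xi_{l,j}(\alpha,\alpha')/(8q^2)$ sum to at most $1$. Fold it with $2^I=2q^2$. Since $\dist(t,\Z)=\frac12$, the last $k$ results have the signs $\Gamma(t)$ and magnitude at least $\delta/2=\delta_2$. The hash therefore costs $O(n'+r')$ gates. The total is $O(Jn+N_0+J^2(n+r))=O(N)$, because $n\le2^{17}r$.
\end{proof}

The ResNet has no clean memory, since every coordinate starts out Gaussian. We run the circuit at a large scale, where the initial contents are negligible.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
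Fix $c_0$ so small that $z\in\R^D$ has room for the seeds, one \emph{bias coordinate} $z_0$, and $S$ \emph{work coordinates} $z_1,\dots,z_S$. Let $R=q^{O(1)}$ be a power of two with $R\delta_2\ge1+2q^2$. The network has four stages.
\begin{enumerate}
\item Double each seed $\log_2R$ times. Halve the bias coordinate $\log_2R$ times, add $1$, and double it $\log_2R$ times. It now holds $z_0+R$.
\item For $j=1,\dots,S$, replace the $j$th work coordinate by
\[
\tilde y_j=z_j+\psi_j\big(\ip{\theta_j}{(Rz_{\rm seed},\tilde y_1,\dots,\tilde y_{j-1})}+t_j(z_0+R)\big).
\]
\item For $i\le N$, add $\lambda\chi(\tilde y_{j(i)})$ to $u_i$, where $\chi(t)=(t+1)_+-(t-1)_+-1$.
\item Undo the steps of stages 2 and 1 in reverse order.
\end{enumerate}
Each step is one block of width at most $3$ with bounded weights. Since $\log_2R=O(k)$, there are $\Theta(d)$ blocks. Doubling and halving a coordinate are the time-one maps of $\pm(\log2)x_ie_i$. Every other block has the form $x\mapsto x+V(x)$, where $V$ points along a coordinate on which it does not depend, so it is the time-one map of $V$. All these fields have $\B_{\ReLU}$ norm at most $9$. Concatenating their flows gives $D_{\B_{\ReLU}}(\gamma_d,\pi)=O(d)$.

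The composition is a triangular shear with $\Psi\in[-\lambda,\lambda]^N$. Each $\psi_j$ is positively homogeneous and $1$-Lipschitz, so induction gives $|\tilde y_j-Ry_j|\le2j\|z\|_\infty$. For regular $z$ this is at most $2q^2$, and thus $\tilde y_{j(i)}w_i(z)\ge1$. We conclude that
\begin{equation}\label{eq:Psi}
\Psi(z)=\lambda w(z)\qquad\text{for all regular }z .
\end{equation}
The same induction shows that $\tilde y_j$ is $(R+2j)$-Lipschitz in $z$ for $\|\cdot\|_\infty$. So $\Psi$ is $L$-Lipschitz with $L:=\sqrt d(R+2d)=q^{O(1)}$, and $T,T^{-1}$ are $(1+L)$-Lipschitz. The bounds on $\KL(\pi\|\gamma_d)$ follow from \eqref{eq:density}, \eqref{eq:Psi} and Lemma~\ref{lem:equi}.
\end{proof}

\subsection{Approximation by three-layer networks}\label{app:three}

\begin{lemma}[Decoding]\label{lem:decode}
Let $0\le\tau\le\tau_1$. There is a three-layer ReLU network $\hat w:\R^N\to[-1,1]^N$ of width $O(d^3)$ such that, for every codeword $w$ and every $v\in(0,1]$,
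\[
\mathbb P\big(\hat w(\mu w+\sqrt vG')\ne w\big)\le2q^{-6}.
\]
Viewed as a function of $(z,u)$, it satisfies $\|b^u_\tau/\mu-\hat w\|^2_{L^2(\rho_\tau)}=O(d^{-5})$.
\end{lemma}
\begin{proof}
Let $u_{p,s}\in\R^\ell$ be the coordinates which carry $g(a_{p,s})$, and put $S_{p,s}(\alpha)=\ip{u_{p,s}}{g(\alpha)}/(\mu\ell)$. There are at most $q^2$ such statistics. Each is Gaussian with variance at most $2^{-12}/k$. Its mean is $1$ if $\alpha=a_{p,s}$ and at most $\frac12$ otherwise. Except with probability $2q^2e^{-8k}\le2q^{-6}$, all of them lie within $\frac1{16}$ of their means.

On this event, for $p<p'$, the sum $t=S_{p,s}(\alpha)+S_{p',s}(\alpha')$ is at least $\frac{15}8$ if both symbols are correct, and at most $\frac{13}8$ otherwise. Therefore
\[
4\big(t-\tfrac{13}8\big)_+-4\big(t-\tfrac{15}8\big)_+=\mathbf 1\{a_{p,s}=\alpha,\ a_{p',s}=\alpha'\}.
\]
These neurons form the first hidden layer, and there are $O(J^2nq^2)=O(d^3)$ of them. By \eqref{eq:hash}, each coordinate of $w$ is a function of one integer in $[0,2qn]$, and this integer is a linear combination of the indicators. Interpolate that function linearly between integers and extend it by constants. This takes $O(qn)$ neurons per coordinate in the second hidden layer, and the output always lies in $[-1,1]$.

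For the last claim, use \eqref{eq:tweedie} and Jensen's inequality, and then \eqref{eq:Psi} and Lemma~\ref{lem:equi}:
\[
\|b^u_\tau/\mu-\hat w\|^2_{L^2(\rho_\tau)}\le\E|\Psi(Z)/\lambda-\hat w(Y^u)|^2\le4N(2q^{-6}+7d\eps).\qedhere
\]
\end{proof}

\begin{lemma}[The drift in $z$ is negligible]\label{lem:base}
If $\tau\ge1/d$, then $\|b^z_\tau\|^2_{L^2(\rho_\tau)}=O(1/d)$.
\end{lemma}
\begin{proof}
The vector $V=\sigma Z-e^{-\tau}G$ is standard Gaussian and independent of $(Y^z,G')$, and $Z=e^{-\tau}Y^z+\sigma V$. Let $\mathcal F$ be generated by $Y^z$, $G'$ and $Z\bmod2\eps$. Given $\mathcal F$, the coordinate $V_j$ lies on a coset of $(2\eps/\sigma)\Z$, with weights proportional to the Gaussian density. Apply \eqref{eq:riemann} to the numerator and the denominator of its mean. Since $\sigma^2\gtrsim1/d$, this gives $|\E[V_j\mid\mathcal F]|=O(\eps\sqrt d)$.

By periodicity, $(Y^z,\mu w(Z)+G')$ is $\mathcal F$-measurable. It equals $Y$ except with probability $7d\eps$. So for every Borel $f$ with $|f|\le1$,
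\[
|\E[V_jf(Y)]|\le O(\eps\sqrt d)+2\sqrt{7d\eps}=O(d^{-9/2}).
\]
Thus $\bar V_j=\E[V_j\mid Y]$ has $\|\bar V_j\|_1=O(d^{-9/2})$, and Jensen's inequality gives $\|\bar V_j\|_4=O(1)$. By H\"older's inequality, $\|\bar V_j\|_2^2\le\|\bar V_j\|_1^{2/3}\|\bar V_j\|_4^{4/3}=O(d^{-3})$. Sum over $j$ and apply \eqref{eq:tweedie}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By \eqref{eq:tweedie} we have $|b_\tau^u|^2\le N\mu^2$. Both claims now follow from Lemmas~\ref{lem:decode} and \ref{lem:base}, with $\hat b=(0,\mu\hat w)$.
\end{proof}

\subsection{Approximation lower bound via low rank}\label{app:lower}

The first lemma is independent of our construction. It involves the norm of the whole ridge sum and not the norms of its terms. This is why no restriction on the weights is needed.

\begin{lemma}[Smoothed ridge sums have low rank]\label{lem:rank}
Let $X,X'$ be independent, and let $M=M(X,X')$ be bounded. Let $A=A(X)$ and $A'=A'(X')$ be bounded random vectors with $|A+A'|^2\le K/48$, where $K\ge1$ is an integer. Let $G$ be an independent standard Gaussian vector. Consider
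\[
f(x)=\sum_{j\le m}f_j(\ip{\theta_j}{x}+t_j),\qquad|\theta_j|\le1,\quad f_j\in L^2(\gamma_1).
\]
Put $B(x)=(\E f(x+G)^2)^{1/2}$, and suppose that $\mathsf b:=\|B(A+A')\|_{4/3}$ is finite. Then
\[
|\E[f(A+A'+G)M]|\le\mathsf b\,\big(2m(K+1)\|M\|_\square+2^{-K}\E|M|\big).
\]
\end{lemma}
\begin{proof}
Let $F(x)=\E f(x+G)$, so that $|F|\le B$. Choose $x_0$ with $|x_0|^2\le K/48$ and $B(x_0)\le\mathsf b$. With $\mathrm{He}_l$ the monic Hermite polynomials,
\[
F(x_0+y)=\E\big[f(x_0+G)\,e^{\ip yG-|y|^2/2}\big],\qquad
e^{\ip yG-|y|^2/2}=\sum_{l\ge0}H_l,\qquad H_l=\frac{|y|^l}{l!}\mathrm{He}_l\Big(\frac{\ip yG}{|y|}\Big).
\]
The $H_l$ are orthogonal, with $\E H_l^2=|y|^{2l}/l!$. Define $F_K(x_0+y)=\sum_{l\le K}\E[f(x_0+G)H_l]$. If $|y|^2\le K/12$ and $l>K$, then $|y|^{2l}/l!\le(e/12)^l\le4^{-l}$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:trunc}
|(F-F_K)(A+A')|\le2^{-K}\mathsf b,\qquad\text{and hence}\qquad\|F_K(A+A')\|_{4/3}\le2\mathsf b .
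\end{equation}

A nondegenerate Gaussian law on $\R$ with variance at most one has a density in every $L^p(\gamma_1)$, $p<\infty$. So each term of $f(x_0+G)$ is integrable against polynomials in $G$, and we may compute $F_K$ term by term. For a unit vector $\theta$,
\[
\E[H_l\mid\ip\theta G]=\ip\theta y^l\,\mathrm{He}_l(\ip\theta G)/l! .
\]
It follows that $F_K(x)$ is a sum over $j\le m$ of polynomials in $\ip{\theta_j}{x}$ of degree at most $K$. For each value of $X$, the function $F_K(A+A')$ of $X'$ therefore lies in the span of the functions $\ip{\theta_j}{A'}^l$ with $j\le m$ and $l\le K$. This is a fixed subspace of $L^{4/3}$, of dimension at most $m(K+1)$.

By Auerbach's lemma \cite[Section 1.c]{LT}, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. In such a basis, $F_K(A+A')=\sum_ix_i(X)x'_i(X')$, where $\|x_i'\|_{4/3}=1$ and $|x_i(X)|^{4/3}\le\E[|F_K(A+A')|^{4/3}\mid X]$. By \eqref{eq:trunc}, $\|x_i\|_{4/3}\le2\mathsf b$. Hence $|\E[F_K(A+A')M]|\le2\mathsf b\,m(K+1)\|M\|_\square$. The first inequality in \eqref{eq:trunc} controls the remainder.
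\end{proof}

To apply this lemma at all times, including $\tau=0$, we find inside $\pi$ an exact Gaussian mixture whose messages are exactly uniform.

\begin{lemma}[A dominated Gaussian mixture]\label{lem:mixture}
There is a regular random vector $\tilde Z\in\R^D$, with independent coordinates and uniform symbols, for which the following holds. For every $\tau\ge0$ there is a diagonal matrix $\Sigma$ such that the law $\tilde\rho_\tau$ of
\[
\tilde Y=\big(e^{-\tau}\tilde Z,\ \mu w(\tilde Z)\big)+\Sigma^{1/2}G,\qquad G\sim\gamma_d\text{ independent of }\tilde Z,
\]
satisfies $\tilde\rho_\tau\le(1+O(d\eps))\rho_\tau$. The diagonal entries of $\Sigma$ lie in $[q^{-O(1)},1]$, and on the $u$ coordinates they equal a common $v\in[\frac1{1+\eps},1]$.
\end{lemma}
\begin{proof}
Write $\varphi_s$ for the centered Gaussian density with covariance $sI$, and put $\delta=\eps^2/(2L^2)$. Let $\nu$ be the average over $\alpha$ of the law $\mathcal N(0,1-\delta)$ conditioned on $E_\alpha$, and take $\tilde Z\sim\nu^{\otimes D}$. By Lemma~\ref{lem:equi}, $\nu^{\otimes D}\le(1-7\eps)^{-D}\varphi_{1-\delta}$.

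Since $|u-\Psi(z)|^2\le(1+\eps)|u-\Psi(\tilde z)|^2+2\eps^{-1}L^2|z-\tilde z|^2$, we have
\begin{align*}
\varphi_{1/(1+\eps)}(u-\Psi(\tilde z))&\le(1+\eps)^{N/2}\,e^{L^2|z-\tilde z|^2/\eps}\,\varphi_1(u-\Psi(z)),\\
\varphi_{\delta/(1+\eps)}(z-\tilde z)&=(1+\eps)^{D/2}\,e^{-L^2|z-\tilde z|^2/\eps}\,\varphi_\delta(z-\tilde z).
\end{align*}
Multiply these and integrate in $\tilde z$ against $\nu^{\otimes D}$. By \eqref{eq:Psi}, the left side becomes $\tilde\rho_0$ with $\Sigma=\Sigma_0:=\mathrm{diag}(\delta I_D,I_N)/(1+\eps)$. As $\varphi_{1-\delta}*\varphi_\delta=\varphi_1$, the right side is at most $(1+\eps)^{d/2}(1-7\eps)^{-d}\pi$. For $\tau>0$, apply the positive operator $P_\tau^*$ and take $\Sigma=e^{-2\tau}\Sigma_0+\sigma^2I$.
\end{proof}

\begin{lemma}[One hash bit]\label{lem:bit}
Let $\tau\ge\tau_0$, and let $\zeta$ be one of the $N_1$ hash coordinates of $w(\tilde Z)$. Every $f:\R^d\to\R$ of ridge width $m\le e^{n/4096}$ satisfies
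\[
\E(f(\tilde Y)-\zeta)^2\ge e^{-\mu^2}-5/d .
\]
\end{lemma}
\begin{proof}
We may assume that $\|f\|:=\|f(\tilde Y)\|_2\le2$, since otherwise the left side exceeds $1$. Write $\zeta=h_i$, where $h=h(a_p,a_{p'})$. Put $\beta=\mu/\sqrt v\le\beta_0$. Let $U\in\R^r$ be the block of $\Sigma^{-1/2}\tilde Y$ which carries $h$. Given $\tilde Z$, its density with respect to $\gamma_r$ is $\Lambda(u)=e^{\beta\ip hu-\beta^2r/2}$. We test $f$ against the residual of the scalar denoiser,
\[
W=h_i-\tanh(\beta U_i).
\]
For $h_i=\pm1$ we have the identity
\begin{equation}\label{eq:sech}
e^{\beta h_it}\,(h_i-\tanh\beta t)=h_i\sech\beta t .
\end{equation}
It shows that $\E[W\tanh(\beta U_i)]=0$. Together with Jensen's inequality it also gives
\begin{equation}\label{eq:mmse}
\E W^2=\E[h_iW]=e^{-\beta^2/2}\int\sech(\beta t)\,d\gamma_1(t)\ge\frac{e^{-\beta^2/2}}{\int\cosh(\beta t)\,d\gamma_1(t)}=e^{-\beta^2}.
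\end{equation}

\textbf{(Step 1: two parties).} Let $X$ and $X'$ be the seeds of $a_p$ and $a_{p'}$, and let $X''$ denote the other coordinates of $\tilde Z$. Condition on $X''$. Outside the block $U$, each coordinate of $(\tilde Z,w(\tilde Z))$ depends on at most one of $X,X'$. So the remaining coordinates of $\Sigma^{-1/2}\tilde Y$ have the form $A(X)+A'(X')+G$, where $G$ is standard Gaussian and independent of $(\tilde Z,U)$. Since $\tilde Z$ is regular, there is an integer $K=q^{O(1)}$ with $K\ge n$ and $|A+A'|^2\le K/48$.

For fixed $u$, the function $f_u(x)=f(\Sigma^{1/2}(x,u))$ has the form required in Lemma~\ref{lem:rank}, because $\Sigma\preceq I$. Writing $M_u=M_u^{\beta,i}(a_p,a_{p'})$ and using \eqref{eq:sech},
\begin{equation}\label{eq:corr}
\E[f(\tilde Y)W]=\E\int e^{-\beta^2/2}\sech(\beta u_i)\;\E\big[f_u(A+A'+G)M_u\mid X''\big]\,d\gamma_r(u).
\end{equation}
The messages are uniform, and conditioning on them contracts $L^{4/3}$. Hence $\|M_u\|_\square$, taken over $(X,X')$, equals the norm in Lemma~\ref{lem:tables}.

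\textbf{(Step 2: removing the density).} Let $B_u$ and $\mathsf b_u$ be the quantities of Lemma~\ref{lem:rank} for $f_u$, given $X''$. By definition, $\E\int B_u(A+A')^2\Lambda(u)\,d\gamma_r=\|f\|^2$. H\"older's inequality and \eqref{eq:moment} give
\[
\E\int\mathsf b_u^{4/3}d\gamma_r=\E\int B_u(A+A')^{4/3}d\gamma_r\le\|f\|^{4/3}\Big(\E\int\Lambda^{-2}d\gamma_r\Big)^{1/3}=\|f\|^{4/3}e^{\beta^2r}.
\]
In particular $\mathsf b_u$ is finite almost everywhere. By \eqref{eq:moment} we also have $\int\E M_u^4\,d\gamma_r\le e^{6\beta^2r}$.

\textbf{(Step 3: the correlation bound).} Apply Lemma~\ref{lem:rank} inside \eqref{eq:corr}, then H\"older's inequality with exponents $\frac43$ and $4$, and then Lemma~\ref{lem:tables}(b). This yields
\begin{align*}
|\E[f(\tilde Y)W]|&\le\|f\|\,e^{3\beta_0^2r/4}\Big(2m(K+1)\,r^{1/16}e^{-n/1024+15\beta_0^2r/2}+2^{-K}e^{3\beta_0^2r/2}\Big)\\
&\le\|f\|\,m\,q^{O(1)}e^{-n/2048},
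\end{align*}
where we used $\beta_0^2r\le2^{-15}n$ from \eqref{eq:params}. Since $n\asymp\kappa\ge C\log d$, this is at most $2/d$ when $C$ is large. Finally, by \eqref{eq:mmse},
\[
\E(h_i-f(\tilde Y))^2\ge2\,\E[(h_i-f(\tilde Y))W]-\E W^2\ge e^{-\beta^2}-4/d .
\]
The claim follows from $\beta^2\le\mu^2+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\hat b$ have ridge width at most $e^{n/4096}$, and put $f=\hat b^u/\mu$. Summing Lemma~\ref{lem:bit} over the hash coordinates gives $\E|f(\tilde Y)-w(\tilde Z)|^2\ge N_1(e^{-\mu^2}-5/d)$. By Lemma~\ref{lem:decode}, $\E|\hat w(\tilde Y)-w(\tilde Z)|^2=O(d^{-5})$. We now use Lemma~\ref{lem:decode} once more, then Lemma~\ref{lem:mixture}, and then these two estimates:
\begin{align*}
\mu^{-1}\|b_\tau-\hat b\|_{L^2(\rho_\tau)}&\ge\|\hat w-f\|_{L^2(\rho_\tau)}-O(d^{-2})\\
&\ge(1-O(d\eps))\|\hat w-f\|_{L^2(\tilde\rho_\tau)}-O(d^{-2})
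\ \ge\ (1-O(1/d))\big(N_1e^{-\mu^2}\big)^{1/2}.
\end{align*}
As $N_1\ge(1-\eta/2)N$, we obtain
\begin{equation}\label{eq:slack}
\|b_\tau-\hat b\|^2_{L^2(\rho_\tau)}\ge(1-\eta/2-O(1/d))\,e^{-\mu^2}N\mu^2 .
\end{equation}
This implies \eqref{eq:main}, because $\eta^2d\ge\kappa\ge C\log d$.

Now suppose that $\|\hat b\|_{\B_\phi}\le e^{n/16384}$. A normalized neuron $\phi(\ip\theta\cdot+t)/\varpi$ is bounded by $O_\phi((1+|x|)^s)$, with $s=0$ for bounded $\phi$. Its $L^2(\rho_\tau)$ norm is therefore $O_\phi(d^{s/2})$. Take a nearly optimal representation of $\hat b$, and view it as the mean of a random vector-valued neuron drawn with probability proportional to $\varpi\,d|\nu|$. Average $m=\lfloor e^{n/4096}\rfloor-1$ independent copies. By the variance formula (Maurey's argument), some outcome lies within
\[
O_\phi\big(d^{s/2}e^{n/16384}m^{-1/2}\big)\le1/d
\]
of $\hat b$ in $L^2(\rho_\tau)$, provided that $\kappa\ge C_\phi\log d$. This outcome has ridge width at most $m$. Since $N\mu^2\gtrsim\kappa\ge1$, the bound \eqref{eq:slack} passes from it to $\hat b$.

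Finally, $b_\tau-s_\tau$ is the identity, which has ridge width one. So both statements transfer to $s_\tau$. The theorem follows because $n\asymp\kappa$.
\end{proof}

\subsection{Approximation upper bound via Hermite truncation}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $f=d\pi/d\gamma_d$, $I(\tau)=\|b_\tau\|^2_{L^2(\rho_\tau)}$, $t=\delta\tau_*/9$ and $K=\lceil2d/t^2\rceil$. Let $\Pi$ be the projection in $L^2(\gamma_d)$ onto polynomials of degree at most $K$. We take $\hat b_\tau=e^tP_t\Pi b_{\tau+t}$. These polynomials form a space of dimension $\binom{K+d}d$, which is spanned by powers of linear forms. So the ridge width is at most $\binom{K+d}{d}\le(11/t^2)^d\le(30/(\delta\tau_*))^{2d}$.

\textbf{(Step 1: smoothing).} Let $(Y_\tau)$ be the OU process started from $\pi$. Reversibility and $\nabla P_t=e^{-t}P_t\nabla$ give $\E[b_\tau(Y_\tau)\mid Y_{\tau+t}]=e^tb_{\tau+t}(Y_{\tau+t})$. By Jensen's inequality,
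\[
\|b_\tau-e^tP_tb_{\tau+t}\|^2_{L^2(\rho_\tau)}\le\E|b_\tau(Y_\tau)-e^tb_{\tau+t}(Y_{\tau+t})|^2=I(\tau)-e^{2t}I(\tau+t)\le I(\tau)-I(\tau+t).
\]
In particular $I$ is nonincreasing. Its integral is at most $d/2$ by \eqref{eq:density}. So the left side has integral at most $tI(\tau_*)\le td/(2\tau_*)$ over $[\tau_*,\infty)$.

\textbf{(Step 2: truncation).} By \eqref{eq:density}, $f$ and $1/f$ lie in every $L^s(\gamma_d)$ with $1\le s<\infty$, and $\|f\|_{L^s(\gamma_d)}\le e^{(s-1)d/2}$. By Jensen's inequality the same holds for $P_\tau f$. Gaussian integration by parts gives
\[
\frac d{d\tau}\int\log P_\tau f\,d\gamma_d=\|b_\tau\|^2_{L^2(\gamma_d)}\qquad(\tau>0).
\]
The integral on the left lies between $\int\log f\,d\gamma_d\ge-d/2$ and $0$. Hence $\int_0^\infty\|b_\tau\|^2_{L^2(\gamma_d)}d\tau\le d/2$.

Put $E_\tau=e^tP_t(\mathrm{Id}-\Pi)b_{\tau+t}$. Nelson's theorem \cite[Chapter 5]{BGL} states that $P_{t/2}$ is a contraction from $L^2(\gamma_d)$ to $L^{1+e^t}(\gamma_d)$, and $1+e^t\ge2+t$. Also, $P_{t/2}(\mathrm{Id}-\Pi)$ has norm at most $e^{-tK/2}$ on $L^2(\gamma_d)$. By H\"older's inequality,
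\[
\|E_\tau\|^2_{L^2(\rho_\tau)}\le\|E_\tau\|^2_{L^{2+t}(\gamma_d)}\|P_\tau f\|_{L^{1+2/t}(\gamma_d)}\le e^{2t-tK+d/t}\|b_{\tau+t}\|^2_{L^2(\gamma_d)}.
\]
The integral of this in $\tau$ is at most $e^2e^{-d/t}d/2\le4t$. Combining the two steps, the total squared error is at most $td/\tau_*+8t\le\delta d$.
\end{proof}

\end{document}
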